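# Doubly exponential convergence times in average reward stochastic games with perfect information

Claude

*Autonomous unpublished manuscript*

## 0. Abstract

Undiscounted value iteration in a finite stochastic game with perfect information is known to converge geometrically if it converges at all. We determine how slow this convergence can be. For games with $N$ states whose positive transition probabilities are at least $\varepsilon\le 1/2$, the worst ultimate rate of a convergent iteration is $1-\varepsilon^{E}$, with $E=2^N N^{-1/2+o(1)}$. There are games with only binary choices and fair coins in which the iteration converges from every starting vector, yet may need $2^{2^{N-o(N)}}$ steps to halve its error. Conversely, for rational data we prove a doubly exponential bound on the number of steps needed to approach the (possibly periodic) limit. No assumption on the chain structure is made.

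## 1. Introduction

Schweitzer and Federgruen [13] proved that value iteration in a finite undiscounted Markov decision process cannot converge without converging geometrically. Zijm [14] found a short proof, which follows a sequence of subsets of the state space until it becomes empty. With $N$ states this takes at most $2^N$ steps. If $\varepsilon$ is the smallest positive transition probability, his argument therefore guarantees a contraction by the factor $1-\varepsilon^{2^N}$.

A factor doubly exponentially close to one may look like a defect of the proof. However, the proof does not need the restriction to a single decision maker. We show that with two players such slowness really occurs. We also find the correct exponent up to a polylogarithmic factor, and we bound the time that passes before the geometric phase begins.

Let $S=\{1,\dots,N\}$, $N\ge2$, be the state space. In state $i$ the maximizer chooses an action $k$, and then the minimizer, knowing $k$, chooses a reply $l$. All action sets are finite. The maximizer receives $r_i^{kl}$, and the next state is drawn from the probability row vector $p_i^{kl}$. We call this a *game*. A game is *simple* if each state offers one player a choice between two sure transitions, or else tosses a fair coin between two successors. Value iteration is the recursion

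$$v(n+1)=Tv(n),\qquad (Tx)_i=\max_k\min_l\{r_i^{kl}+p_i^{kl}x\}. \tag{1}$$

The operator $T$ satisfies

$$\max_i\,(Tx-Tx')_i\le \max_i\,(x-x')_i, \tag{2}$$

so it is nonexpansive in the sup-norm $\|\cdot\|$. Throughout,

$$W=\binom{N}{\lfloor N/2\rfloor}.$$

By Sperner's theorem, $W$ is the largest size of an antichain of subsets of $S$. It is of order $2^N/\sqrt N$. We use two published results.

**(A)** (Kohlberg [7].) There are vectors $u$ and $g$ with $T(u+tg)=u+(t+1)g$ for all $t\ge0$. In particular, $v(n)-ng$ is bounded.

**(B)** (Weller; Lemmens and Scheutzow; see [8], [9].) Every bounded orbit of a map satisfying (2) approaches a periodic orbit, of period at most $W$.

If $v(n)-ng$ tends to a vector $w$, we define the *ultimate rate* by

$$\rho=\limsup_{n\to\infty}\|v(n)-ng-w\|^{1/n}.$$

Lins [10] proved $\rho<1$ for all piecewise affine nonexpansive maps, by a compactness argument that gives no bound. The quantitative results known to us for games with perfect information are singly exponential. They concern reachability values [3] and estimates of the gain $g$ [1]. Doubly exponential convergence times were known for games with simultaneous moves [5], where good strategies may require extremely small probabilities. In (1) the players need no randomization.

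Let $\rho^*(N,\varepsilon)$ be the supremum of $\rho$ over all convergent iterations in $N$-state games whose positive transition probabilities are at least $\varepsilon$. Sections 2 and 3 show that

$$\varepsilon^{\,68\,W(1+\log_2N)^3}\ \le\ 1-\rho^*(N,\varepsilon)\ \le\ \varepsilon^{\,W/128}\qquad (N\ge8,\ 0<\varepsilon\le\tfrac12). \tag{3}$$

The slow games behind (3) have many actions. Section 3 also constructs simple games that need $2^{2^{N-o(N)}}$ steps. Section 4 treats arbitrary games with rational data, including periodic limits and the initial phase. Together, the results show that for simple games with rewards in $\{-1,0,1\}$ and $\|v(0)\|\le1$, the worst-case number of steps needed to come within $1/2$ of the limit is

$$2^{2^{(1+o(1))N}} .$$

These statements concern the relative values $v(n)-ng$, not the averages $v(n)/n$. The slow examples use both players.

## 2. The ultimate convergence rate

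We first reduce (1) in the way Zijm does for one player. Dividing (A) by $t$ and letting $t\to\infty$ gives $\max_k\min_l p_i^{kl}g=g_i$. Keep the actions $k$ that attain this maximum and, for each of them, the replies $l$ that attain the minimum. Over the retained actions define

$$(Ux)_i=\max_k\min_l\{r_i^{kl}-g_i+p_i^{kl}x\}.$$

Let $C$ bound the absolute values of the rewards, and let $\kappa>0$ be a lower bound for the nonzero numbers $|p_i^{kl}g-g_i|$. Comparing retained and deleted actions gives

$$T(tg+x)=(t+1)g+Ux\qquad\text{whenever } t\kappa\ge 2(C+\|x\|). \tag{4}$$

Hence $Uu=u$, and $\tilde v(n)=v(n)-ng$ satisfies $\tilde v(n+1)=U\tilde v(n)$ for large $n$.

Suppose that $\tilde v(n)\to w$. Then $Uw=w$. Delete also the actions and replies that are not optimal at $w$; by continuity they play no role near $w$. For large $n$ the error $e(n)=\tilde v(n)-w$ then obeys

$$e(n+1)=Fe(n),\qquad (Fx)_i=\max_k\min_l p_i^{kl}x, \tag{5}$$

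where $k$ and $l$ range over the remaining actions.

Our first lemma improves the count of $2^N$ subsets. Sperner's theorem does not apply directly, since a later set may well be contained in an earlier one. Put

$$L=\min\{2^N,\ \lfloor 34\,W(1+\log_2N)^3\rfloor\}.$$

**Lemma 1:** Let $f$ be an inclusion-preserving map on the subsets of $S$ with $f(\emptyset)=\emptyset$, and let $R_{t+1}=f(R_t)$. If some $R_t$ is empty, then $R_L$ is empty.

**Proof:** Let $\tau$ be the first time with $R_\tau=\emptyset$. An inclusion $R_u\subseteq R_t$ persists when both indices are increased by the same amount. If it holds with $u<t$, then $R_u\subseteq R_{u+j(t-u)}$ for all $j$, so $R_u=\emptyset$. Thus no nonempty set of the sequence is contained in a later one. In particular, $\tau<2^N$.

For $t<\tau$, let $d(t)$ be the least $d\ge1$ with $R_{t+d}\subseteq R_t$. This function is nonincreasing. The sets $R_{t+jd(t)}$, $j=0,1,\dots$, decrease strictly until they are empty, so $\tau-t\le Nd(t)$. Hence at most $W$ times have $d(t)\le W/N$. Also, at most $W$ times have $d(t)>W$, since otherwise $R_0,\dots,R_W$ would form an antichain.

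The other times are covered by at most $1+\log_2N$ intervals $I$ of the following kind: if $t_0$ is the first time in $I$ and $d=d(t_0)$, then $d\le W$ and $d(t)>d/2$ on $I$. It suffices to prove

$$|I|\le 32\,W(1+\ln N)^2. \tag{6}$$

For $t\ge t_0$, let $\bar t\in[t_0,t_0+d)$ be congruent to $t$ modulo $d$, and define

$$G_t=R_{\bar t}\setminus R_t,\qquad \Delta_t=R_t\setminus R_{t+d}.$$

Then $|G_{t+d}|=|G_t|+|\Delta_t|$, and $\Delta_t\neq\emptyset$ for $t\in I$.

Let $J$ consist of at most $\lceil d/2\rceil$ consecutive times of $I$. The sets $R_t$, $t\in J$, form an antichain. We claim that for distinct $t,u\in J$,

$$i\in G_t\ \text{ and }\ R_u\subseteq R_t\cup\{i\}\quad\Longrightarrow\quad i\in\Delta_u. \tag{7}$$

Indeed, $i\in\Delta_s$ for some $s\equiv t \pmod d$ with $t_0\le s<t$. Then $R_u\subseteq R_t\cup\{i\}\subseteq R_s$. It follows that $R_{u+d}\subseteq R_{s+d}$, so $i\notin R_{u+d}$. On the other hand $i\in R_u$, because $R_u\not\subseteq R_t$. This proves (7).

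To each pair $(t,i)$ with $t\in J$ and $i\in G_t$, assign the set $R_t\cup\{i\}$ and the weight $1/(|\Delta_t|+1)$. Suppose that distinct pairs $(t_1,i_1),\dots,(t_m,i_m)$ have weakly increasing sets. Their times must be distinct. For $a<b$, (7) gives $i_b\in\Delta_{t_a}\subseteq R_{t_a}$, whereas $i_a\notin R_{t_a}$. So the $i_a$ are distinct, $m\le N$, and $|\Delta_{t_a}|\ge m-a$. The total weight of these pairs is therefore at most $1+\frac12+\dots+\frac1N\le1+\ln N$.

As in Lubell's proof of Sperner's theorem [11], a uniformly random maximal chain of subsets contains any given set with probability at least $1/W$. Taking expectations, we obtain

$$\sum_{t\in J}\frac{|G_t|}{|\Delta_t|+1}\le W(1+\ln N). \tag{8}$$

Put $\alpha=d/(8W(1+\ln N))\le1$, and call $t\in I$ *slow* if $|\Delta_t|\le\alpha|G_t|$. A slow time contributes at least $1/(2\alpha)$ to (8), so $J$ contains at most $d/4$ slow times. As $I$ is covered by at most $2|I|/d+1$ sets $J$, it contains at most $|I|/2+d/4$ slow times.

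At every other time of $I$ we have $|G_{t+d}|>(1+\alpha)|G_t|$. In each residue class modulo $d$ this happens at most $1+2\ln N/\alpha$ times. Consequently

$$|I|/2\le 5d/4+16\,W(1+\ln N)\ln N,$$

which implies (6). ∎

The next lemma is Zijm's contraction argument, carried over to two players.

**Lemma 2:** Let the positive probabilities in (5) be at least $\varepsilon$, and suppose that $F^nx\to0$. Then $\|F^Lx\|\le(1-\varepsilon^L)\|x\|$.

**Proof:** We may assume $\|x\|=1$. Let $f(R)$ be the set of states $i$ having an action $k$ such that $p_i^{kl}$ is concentrated on $R$ for every reply $l$. Start from $R_0=\{i: x_i>0\}$. By induction, $(F^tx)_i\ge\min_{j\in R_0}x_j>0$ for $i\in R_t$. So some $R_t$ is empty, and $R_L=\emptyset$ by Lemma 1.

Next, $(F^tx)_i\le1-\varepsilon^t$ for $i\notin R_t$. This is clear for $t=0$. If $i\notin R_{t+1}$, every action has a reply that puts probability at least $\varepsilon$ outside $R_t$, which gives the induction step. Hence all components of $F^Lx$ are at most $1-\varepsilon^L$.

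By distributivity, $x\mapsto-F(-x)$ is again of the form (5), with the same probability vectors. Applying the argument to this map gives the lower bound. ∎

Since $(1-\varepsilon^L)^{1/L}\le1-\varepsilon^L/L$, recursion (5) and Lemma 2 yield the following.

**Theorem 1:** In a game whose positive transition probabilities are at least $\varepsilon$, every convergent sequence $v(n)-ng$ has ultimate rate $\rho\le1-\varepsilon^L/L$.

For $\varepsilon\le1/2$ we have $\varepsilon^L/L\ge\varepsilon^{2L}$. This proves the left inequality in (3).

## 3. Games with slow convergence

Let $\varphi:\{0,1\}^\nu\to\{0,1\}^\nu$ be monotone and fix the all-zero and all-one vectors. We call its coordinates *cells*. Each component of $\varphi$ is a maximum of minima of cells. We fix such formulas and use them for real arguments as well.

We call $\varphi$ a *clock of length* $\pi\ge3$ if it has a cell $s$ with the following properties.

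(a) On some Boolean orbit $\xi(0),\xi(1),\dots$, the cell $s$ vanishes infinitely often, at times that are at least $\pi$ apart.

(b) The only periodic Boolean orbit on which $s$ is constantly $1$ is the all-one vector.

Choose a set $J$ of cells that meets every cycle of the dependence graph of the formulas. We build a game with zero rewards whose states are the cells and four further states $h,q,y,z$. Write $h(t)$ for $v_h(t)$, and similarly for the other states. Cell $i$ is updated to $\varphi_i(v(t))$ if $i\notin J$, and to $\min\{\varphi_i(v(t)),h(t)\}$ if $i\in J$. For a given $0<\varepsilon\le1/2$, the other states are updated by

$$\begin{aligned}z(t+1)&=\min\{s(t),y(t)\},& y(t+1)&=\varepsilon z(t)+(1-\varepsilon)h(t),\\ q(t+1)&=\max\{s(t),y(t)\},& h(t+1)&=\min\{h(t),q(t)\}.\end{aligned} \tag{9}$$

The state $h$ limits the amplitude of the clock. While $s$ is high, $y$ approaches $h$ geometrically. When $s$ vanishes, $h$ is lowered to $y$ and the approach starts again. So the loss in one cycle is exponentially small in the length of the clock.

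**Lemma 3:** In this game $v(t)$ converges to a constant vector for every $v(0)$. For some $v(0)$ with entries in $\{0,1\}$ the limit is $0$, and with $\gamma=\varepsilon^{\pi/4}$,

$$\|v(t)\|\ge(1-\gamma)^t,\qquad \|v(t+1)-v(t)\|\ge(1-\gamma)^{t+1}\qquad(t\ge0).$$

**Proof:** All orbits are bounded, since $T0=0$. By (B), the first assertion follows if every periodic orbit is a constant vector.

On a periodic orbit the nonincreasing sequence $h(t)$ equals a constant $c$. Hence $\max\{s(t),y(t)\}\ge c$ for all $t$. Every cell is at most $c$, since its value can be traced back to a cell of $J$. If $s(t)<c$ for some $t$, then (9) gives $y(t+2j)<c$ for all $j\ge1$. By periodicity $y(t)<c$, a contradiction. So $s\equiv c$.

The indicator vectors of the cells with value at least $c$ form a periodic orbit of $\varphi$. By (b), all cells equal $c$. Now $y(t+2)=\varepsilon\min\{c,y(t)\}+(1-\varepsilon)c$, so periodicity forces $y\equiv c$, and then $z\equiv q\equiv c$.

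For the second assertion, start the cells at $\xi(0)$ and the other four states at $1$. All values stay in $[0,1]$, and induction gives

$$h(t)\,\xi_i(t)\le v_i(t)\le\xi_i(t)\qquad\text{for every cell } i. \tag{10}$$

Thus $s(t)=0$ infinitely often, and the limit is $0$.

We claim that $q(t+1)\ge(1-\gamma)h(t)$. If $\xi_s(t)=1$, this follows from (10). Otherwise put $j=\lfloor(\pi-1)/2\rfloor\ge\pi/4$. At each nonnegative time $\tau\in\{t-2,t-4,\dots,t-2j\}$ we have $s(\tau)\ge h(t)$, and therefore

$$(h(t)-y(\tau+2))^+\le\varepsilon\,(h(t)-y(\tau))^+.$$

Since $y\ge0$ and $y(0)=y(1)=1$, we obtain $y(t)\ge(1-\varepsilon^j)h(t)$. This proves the claim.

It follows that $h(t+2)\ge(1-\gamma)h(t+1)$. As $h(0)=h(1)=1$, we get $h(t)\ge(1-\gamma)^t$. Finally, (a) implies $\xi(t+1)\ne\xi(t)$, so by (10) some cell changes by at least $h(t+1)$. ∎

It remains to construct long clocks. The first uses the antichain cycle of Gunawardena and Sparrow (see [8]).

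**Lemma 4:** For $m\ge3$ there is a clock with $m+1$ cells and length $\pi=\binom m{\lfloor m/2\rfloor}$.

**Proof:** List the subsets of size $\lfloor m/2\rfloor$ of the first $m$ cells cyclically as $A_0,\dots,A_{\pi-1}$. On these cells, map $A_t$ to $A_{t+1}$, all sets of smaller size to the empty set, and all sets of larger size to the full set. The last cell $s$ becomes $0$ after $A_0$ and after a set of smaller size, and $1$ otherwise.

This map is monotone, and the cycle of the $A_t$ gives (a). An orbit with $s\equiv1$ meets only sets of larger size, which gives (b). ∎

The second clock passes a counter around a delay line. Enciso and Just [4] used a counter of this kind to obtain long cycles in monotone Boolean networks. We also need property (b).

**Lemma 5:** For all large $N$ there is a clock with $N-4$ cells such that

$$\log_2\pi\ge N-O(N\log\log N/\log N)$$

and every cell is the maximum or the minimum of two cells, possibly equal. The set $J$ can be chosen to consist of cells that copy a single cell.

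**Proof:** Let $b\ge4$ be even. Call a word in $\{0,1\}^b$ *light*, *balanced* or *heavy* if it has fewer than, exactly, or more than $b/2$ ones. Name the balanced words $*,0,1,\dots,B$, where $B=\binom b{b/2}-2$. We say that the words $*$ and $B$ *carry*. For balanced $\alpha,\beta$ define a word

$$\psi(\alpha,\beta)=\begin{cases}*&\text{if }\beta=*,\\ (\beta\bmod B)+1&\text{if }\beta\ne*\text{ and }\alpha\text{ carries},\\ \beta\bmod B&\text{otherwise.}\end{cases}$$

Define also two bits: $\chi(\alpha,\beta)=1$ exactly when $\beta=*$, and $\sigma(\alpha,\beta)=0$ exactly when $\beta=*$ and $\alpha$ carries. If an argument is light, let all $b+2$ output bits be $0$. If no argument is light and one is heavy, let them all be $1$. The outputs are monotone, because distinct balanced pairs are incomparable.

Each output bit is a maximum of at most $4^b$ minima of at most $2b$ input bits. Using complete binary trees, we compute all outputs with a common delay $\lambda=O(b)$, by $O(b^24^b)$ cells with two arguments each.

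Pass the output $\psi$ through a line of $m-\lambda\ge1$ copying registers, each of $b$ cells. Let $\omega(t)$ be the content of the last register, and let $J$ be its cells. One further register holds $\omega(t-1)$. These two registers are the inputs, so

$$\omega(t+m)=\psi(\omega(t-1),\omega(t)). \tag{11}$$

Add cells $o_1,\dots,o_m$, where $o_1$ copies $\chi$ and $o_j$ becomes $\max\{o_{j-1},\chi\}$. Thus $o_m$ is the maximum of $m$ consecutive values of $\chi$. Finally, $s$ becomes $\min\{\sigma,o_m\}$. All dependence cycles meet $J$. Every cell is a max-min expression in recent values of $\omega$, so each solution of (11) defines an orbit from some time on.

Consider a balanced solution of (11), and call the residue classes of $t$ modulo $m$ *positions*. A position holds $*$ always or never. A position without $*$ carries once for every $B$ carries of the preceding position. Hence, if the $j$ positions following a $*$ contain no $*$, the last of them eventually carries exactly once in every $mB^j$ steps. With a single $*$, this proves (a) for $\pi=mB^{m-1}$.

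For (b), take a periodic orbit with $s\equiv1$. Then $\sigma\equiv1$ and $o_m\equiv1$, so no word is light. If some $\omega(t)$ is heavy, then $\omega(t+m)$ and $\omega(t+m+1)$ consist of ones. Since $m$ and $m+1$ are coprime, all sufficiently late words consist of ones, and the orbit is the all-one vector.

Otherwise all words are balanced, and $o_m\equiv1$ shows that some position holds $*$. By the counting argument above, the position preceding it carries infinitely often. Then $\sigma$ vanishes at some time, a contradiction.

There are at most $(b+1)m+O(b^24^b)$ cells. Choose

$$b=2\lfloor\tfrac16\log_2N\rfloor,\qquad m=\lfloor(N-N^{3/4})/(b+1)\rfloor.$$

For large $N$ this gives at most $N-4$ cells, and we fill up with cells that copy $s$. Since $\log_2B=b-O(\log b)$, the estimate for $\pi$ follows. ∎

Take $m=N-5$ in Lemma 4, so that $\pi\ge W/32$. Lemma 3 then gives the right inequality in (3).

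**Theorem 2:** Let $N\ge8$ and $0<\varepsilon\le1/2$. There is an $N$-state game, with zero rewards and positive transition probabilities at least $\varepsilon$, in which value iteration converges from every starting vector, and $\rho\ge1-\varepsilon^{W/128}$ for some starting vector.

With the clock of Lemma 5 and $\varepsilon=1/2$, the game of Lemma 3 is simple. Using $(1-\gamma)^n\ge1-n\gamma$, we obtain the following.

**Theorem 3:** There is a constant $c$ such that for all large $N$ some simple $N$-state game with zero rewards has the following properties. Value iteration converges to a constant vector from every starting vector. For some $v(0)\in\{0,1\}^N$ the limit is $0$, but both $\|v(n)\|$ and $\|v(n+1)-v(n)\|$ exceed $1/2$ for all

$$n\le 2^{2^{N-cN\log\log N/\log N}}.$$

## 4. The number of steps needed for convergence

Theorem 1 does not say when (5) starts to hold, and that time depends on the unknown limit. To bound the whole iteration, we show that an approximate return after any number of steps forces an approximate return after at most $W$ steps. This is a stable version of the period bound in (B). The proof adapts the additive chains of Blokhuis and Wilbrink [2] and the antichain labelling of Lemmens and Scheutzow [9]. What matters here is that the loss does not depend on the return time.

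**Lemma 6:** Let $U$ satisfy (2), let $\eta>0$, and suppose that $\|U^Kx-x\|\le\eta$ for some $K\ge1$. Then $\|U^px-x\|\le\Gamma\eta$ for some $1\le p\le W$, where $\Gamma=2N\,4^{NW}$.

**Proof:** We may assume $K>W$. For integers $a,b,p$ put

$$x(a)=U^{a\bmod K}x,\qquad d(a,b)=\max_i\{x_i(b)-x_i(a)\},\qquad D(p)=\max_a d(a,a+p).$$

We have $\|U^{a+K}x-U^ax\|\le\eta$ for all $a\ge0$. Together with (2), this gives $d(a+s,b+s)\le d(a,b)+2\eta$ for $0\le a,b,s<K$, and hence for all integers. Therefore

$$D(p)-2\eta\le d(a,a+p)\le D(p). \tag{12}$$

The function $D$ is bounded and subadditive, and $D(0)=0$.

A *list* is a finite multiset $\mu$ of elements of $E=\{\pm1,\dots,\pm W\}$. Write $|\mu|$ for its number of entries and $\Sigma\mu$ for their sum. Its *defect* is

$$\delta(\mu)=\sum_{p\in\mu}D(p)-D(\Sigma\mu)\ge0.$$

Put $\Theta=4^{NW}\eta$.

*Step 1. Some list has at least $N$ entries and defect at most $\Theta$.*

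Suppose not. Let $\theta_j=4(2^j-1)\eta$, so that $\theta_{j+1}=2\theta_j+4\eta$. For $j\le2W(N-2)+1$ we have $\theta_j\le\Theta$. For these $j$, let $m_j(p)$ be the largest size of a list that contains $p$ and has defect at most $\theta_j$. These numbers lie between $1$ and $N-1$ and are nondecreasing in $j$. Hence there is a $j$ with $m_{j+1}(p)=m_j(p)$ for all $p\in E$. Choose a list $\mu_p$ attaining $m_j(p)$.

Let $A(b)$ be the set of states that attain the maximum in $d(b-\Sigma\mu_p,b)$ for at least one $p\in E$. Take distinct $a,b\in\{0,\dots,W\}$, put $p=b-a$, and let $i$ attain $d(b-\Sigma\mu_p,b)$. Then $i\in A(b)$, and by (12) and subadditivity,

$$x_i(b)-x_i(a)\ge D(\Sigma\mu_p)-2\eta-D(\Sigma\mu_p-p)\ge D(p)-\theta_j-2\eta.$$

Suppose that $i$ also attains $d(a-\Sigma\mu_q,a)$ for some $q\in E$. Then

$$D(\Sigma\mu_q+p)\ge x_i(b)-x_i(a-\Sigma\mu_q)\ge D(\Sigma\mu_q)+D(p)-\theta_j-4\eta.$$

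Adding $p$ to $\mu_q$ thus gives a list of defect at most $\theta_{j+1}$, contrary to $m_{j+1}(q)=m_j(q)$. So $A(b)\not\subseteq A(a)$. The $W+1$ sets $A(0),\dots,A(W)$ form an antichain, which is impossible.

*Step 2. Some $p\in E$ has $D(p)\le2\Theta$.*

Suppose not, and consider

$$\Psi(\mu)=2\Theta\big(|\mu|-\sqrt{|\mu|}\big)-\delta(\mu).$$

Then $\Psi(\mu)\le\max D-2\Theta\sqrt{|\mu|}$, so $\Psi$ has a maximizer $\mu$. The function $m-\sqrt m$ is nondecreasing on the nonnegative integers, and it increases by more than $1/2$ from $N-1$ to $N$. Comparison with the list of Step 1 shows that $m=|\mu|\ge N$.

Split $\mu$ into $N$ parts, each with at least $m/(2N)$ entries. Let $s_a$ be the sum of the first $a$ parts, $0\le a\le N$. Two of the $N+1$ maxima $d(s_a,s_a+\Sigma\mu)$, with indices $a<b$ say, are attained by the same state. Exchanging endpoints gives

$$2D(\Sigma\mu)-4\eta\le d(s_a,s_b+\Sigma\mu)+d(s_b,s_a+\Sigma\mu).$$

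Let $\mu^+$ and $\mu^-$ arise from $\mu$ by duplicating and by deleting the parts $a+1,\dots,b$. The right side is at most $D(\Sigma\mu^+)+D(\Sigma\mu^-)$. Hence

$$\delta(\mu^+)+\delta(\mu^-)\le2\delta(\mu)+4\eta.$$

If these parts have $h$ entries in all, then $m/(2N)\le h\le m$, and

$$2\sqrt m-\sqrt{m+h}-\sqrt{m-h}\ge\tfrac14\sqrt m\,(h/m)^2\ge\frac1{16N^2}.$$

So $\Psi(\mu^+)+\Psi(\mu^-)-2\Psi(\mu)\ge\Theta/(8N^2)-4\eta>0$, contradicting maximality.

*Step 3.* Take $p$ as in Step 2. The numbers $\sum_i(x_i(a+p)-x_i(a))$ add up to zero over $0\le a<K$, so one of them is nonnegative. For that $a$ we have $d(a+p,a)\le2(N-1)\Theta$. By (12), $D(-p)\le2N\Theta$. Since $|p|\le W<K$, we conclude that $\|U^{|p|}x-x\|\le2N\Theta=\Gamma\eta$. ∎

From now on $U$ is the reduced operator of Section 2, and we make the following assumption.

**(Q)** All rewards and transition probabilities are integer multiples of $1/Q$, for an integer $Q\ge2$. The rewards and the entries of $v(0)$ have absolute value at most $C$, where $C\ge1$.

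The constants implied by $O(\cdot)$ are absolute.

**Lemma 7:** Under (Q), $Q_1g$ is integral for some positive integer $Q_1\le(2N)!\,Q^{2N}$. There is also an integer $Y\le C^2(NQ)^{O(N)}$ such that $U$ has a fixed point of norm at most $Y$, $\|\tilde v(n)\|\le Y$ for all $n$, and $\tilde v(n+1)=U\tilde v(n)$ for $n\ge Y$.

**Proof:** In the equation $Uu=u$, choose a best reply to each action and a best action in each state. The resulting matrix $P$ and reward vector $r$ satisfy

$$Pg=g,\qquad u+g=r+Pu.$$

Every solution of this linear system has $g=\lim_n n^{-1}\sum_{j<n}P^jr$. So $\|g\|\le C$, and Cramer's rule gives the assertion on $Q_1$. In (4) we may now take $\kappa=1/(QQ_1)$.

The fixed points of $U$ at which the same choices are optimal form a nonempty polyhedron. After multiplication by $Q$, its constraints have integer coefficients of modulus at most $Q$ and right sides of modulus at most $2QC$. By Cramer's rule it contains a point $u'$ with $\|u'\|\le2C\,N!\,Q^N$.

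Put $t_0=2(C+\|u'\|)/\kappa$. By (4), $T^n(t_0g+u')=(t_0+n)g+u'$, so

$$\|\tilde v(n)\|\le C+2\|t_0g+u'\|\le C^2(NQ)^{O(N)}.$$

A second application of (4) gives the last assertion. ∎

**Lemma 8:** Assume (Q), and put $H=Q_1(N+1)!\,Q^{W(N+1)}$. If $1\le p\le W$ and $\tau=\|U^px-x\|<1/H$, then $U^p$ has a fixed point within distance $H\tau$ of $x$.

**Proof:** Record best replies and best actions at all $p$ stages of the computation of $U^px$. The vectors $x'$ for which the same choices are optimal form a polyhedron $Ax'\le b$, on which $U^px'=Px'+a$. The entries of $A$ and $P-I$ are multiples of $Q^{-p}$ in $[-1,1]$. Those of $a$ and $b$ are multiples of $1/(Q_1Q^p)$.

Minimizing $\|(P-I)x'+a\|$ over this polyhedron is a linear program in $N+1$ variables. By Cramer's rule its value is rational, with denominator at most $H$. The value is at most $\tau<1/H$, so it is zero. Thus the system

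$$Ax'\le b,\qquad (P-I)x'+a=0$$

is solvable, and $x$ violates its constraints by at most $\tau$.

We use Hoffman's bound in the form of [12, Theorem 10.5]. If a point violates a solvable system of linear inequalities in $N$ variables by at most $\zeta$, then it is within sup-distance $N\beta\zeta$ of a solution. Here $\beta$ bounds the entries of the inverses of all nonsingular submatrices. After multiplying our system by $Q^p$, we may take $\zeta=Q^p\tau$ and $\beta=(N-1)!\,Q^{p(N-1)}$. Then $N\beta\zeta\le H\tau$. ∎

Error bounds like Lemma 8 are known to give geometric convergence of damped value iteration (compare Zurek and Chen [15]). Lemma 6 allows us to use one without damping.

**Theorem 4:** There is an absolute constant $c$ with the following property. Under (Q) there is a periodic sequence $w(n)$, of period at most $W$, such that for every integer $j\ge0$,

$$\|v(n)-ng-w(n)\|\le2^{-j}\qquad\text{for all } n\ge(C^{2N}+j)\,Q^{cN^2W}.$$

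**Proof:** Let $w(n)$ be the periodic orbit of $U$ approached by $\tilde v(n)$, which exists by (B). Let $\Pi$ be the set of periodic points of $U$ with period at most $W$. It is closed and invariant. For $n\ge Y$, let $\delta_n$ be the distance from $\tilde v(n)$ to $\Pi$. This sequence is nonincreasing, and $\delta_Y\le2Y$.

Let $x\in\Pi$ be nearest to $\tilde v(n)$, with period $q$. All points $\tilde v(n+aq)$, $a\ge0$, lie within $\delta_n$ of $x$. So does their cluster point $w(n)$. Hence

$$\|\tilde v(n)-w(n)\|\le2\delta_n. \tag{13}$$

Now let $\delta\ge\delta_n$ be positive, and let $0<\eta<1/(H\Gamma)$. The points $\tilde v(n+aq)$, $0\le a\le\lceil2\delta/\eta\rceil^N$, lie in a cube of side $2\delta$, so two of them are within $\eta$ of each other. Apply Lemma 6 and then Lemma 8 to the earlier of the two. This gives

$$\delta_{n'}\le H\Gamma\eta\qquad\text{for } n'=n+W\lceil2\delta/\eta\rceil^N. \tag{14}$$

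First use (14) with $n=Y$, $\delta=2Y$ and $\eta=1/(2H\Gamma)$. We find $\delta_{n_0}\le1/2$ for $n_0=Y+W(8YH\Gamma)^N$. Next use it with $\delta=1/2,1/4,\dots$ and $\eta=\delta/(2H\Gamma)$. The bound is then halved every $W(4H\Gamma)^N$ steps.

By (13), the error is at most $2^{-j}$ for $n\ge n_0+jW(4H\Gamma)^N$. Since $W\ge N$, we have $H\Gamma=Q^{O(NW)}$, and the bound on $Y$ in Lemma 7 completes the proof. ∎

Theorem 3, together with Theorem 4 for $Q=2$ and $C=1$, gives the worst-case time for simple games stated in the introduction.

We add some remarks. The special starting vector in Theorem 3 is inessential. The operator $x\mapsto T(x+v(0))-v(0)$ belongs to a simple game with rewards in $\{-1,0,1\}$, and it is just as slow when started at zero.

The slowness also affects the policies that value iteration proposes. Add to the game of Theorem 3 a state $a$ with $(Tx)_a=\max\{x_a-\frac14,\,x_s\}$. Staying in $a$ has gain $-1/4$, while the optimal gain is $0$. By (10), staying is the unique maximizing action whenever $\xi_s(t)=0$ and $h(t-1)>1/4$. So this wrong action is still proposed after doubly exponentially many steps, although it eventually disappears for good.

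For the ultimate rate, the usual aperiodicity transformation removes one exponential. If $T$ is replaced by $(I+T)/2$, the reduced iteration converges by Ishikawa's theorem [6]. In Lemma 2 we then have $f(R)\subseteq R$, so $L$ may be replaced by $N$. This gives $\rho\le1-(\varepsilon/2)^N/N$. Theorem 2 thus shows that damping can be very valuable even when it is not needed for convergence.

Finally, the exponents in (3) still differ by a factor of order $\log^3N$, and the exponent in Theorem 4 exceeds that of Theorem 2 by a factor of order $N^2$. We do not know whether these factors can be removed.
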